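\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CSbar}{\overline{CS}}

\title{What to Hide from Consumers\\When Products Are Plentiful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which products should a consumer-oriented platform hide when it has many to
choose from? I allow asymmetric firms, correlated valuations, and mixed pricing
strategies. With single-product firms, suppose the market is covered and each
consumer's valuations are densely spaced below her second choice. It is then
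nearly optimal to show her favorite, hide its close substitutes, and show
everything else. Every equilibrium is nearly efficient, and uniform prices give
consumers almost as much as the best design of personalized pricing. With
multiproduct firms whose product lines are long and conditionally i.i.d., I
characterize all limiting payoffs. Each can be approximated in every Nash
equilibrium of a suitable matching. Under single-peaked revenue, the consumer
optimum then hides favorites from exactly those consumers whose preference for
their best firm lies in an interval $(\ell,e\ell)$.
\end{abstract}

\section{Introduction}

A platform knows how much each consumer values each product. It commits to a
rule that decides who sees what, and firms then post uniform prices. Which rule
is best for consumers? \citet{li} solves this problem for a monopoly, and for
symmetric pure-strategy equilibria of a symmetric log-concave duopoly. In both
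cases the platform lowers prices by withholding some consumers' favorite
products. Actual platforms carry far more than two products. This paper solves
the problem, over all matchings and all equilibria, in two kinds of markets with
many products. In the first, the platform need not withhold anyone's favorite.
It should hide the favorite's closest competitors.

An example shows why hiding competitors can reduce a price. Costs are zero. A
branded product is worth $1/4+d$ to a consumer, where $d$ is uniform on $[0,1]$.
Three generic products, worth $3/12$, $2/12$, and $1/12$ to everyone, are
supplied competitively at price zero. When everything is displayed, the brand
faces demand $1-q$ at price $q$ and charges $1/2$. Consumers gain $1/8$ on
average over buying the best generic. If the generics must stay visible, this is
Li's leading monopoly example, and optimal exclusion from the brand raises the
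gain to about $0.134$.

Now show the brand to everyone, and hide any generic whose value is within $1/4$
of the brand's. Consumers with $d\ge 1/4$ are unaffected. The others lose their
best alternative, and each becomes willing to pay between $1/4$ and $1/3$ for
the brand. Demand is now $2-4q$ on $[1/4,1/3]$ and remains $1-q$ at higher
prices, as in Figure~\ref{fig:example}. The brand's lowest optimal price is
$1/4$, at which everyone buys it. Trade is efficient, the brand earns what it
earned before, and consumers' gain doubles to $1/4$. Hiding the generics has
added customers at a low price without adding any at a high price.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=6cm,y=4.5cm]
\draw[->] (0,0)--(1.12,0) node[right]{demand};
\draw[->] (0,0)--(0,1.1) node[above]{price};
\draw[gray,dashed,domain=0.25:1.08,samples=60] plot (\x,{0.25/\x});
\draw[blue,thick] (0,1)--(1,0);
\draw[red,very thick] (0,1)--(0.6667,0.3333)--(1,0.25)--(1,0);
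\fill (0.5,0.5) circle (2pt);
\fill (1,0.25) circle (2pt);
\node[left] at (0,0.5) {$\frac12$};
\node[left] at (0,0.25) {$\frac14$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{Hiding close substitutes moves the lower part of demand from the blue
line to the red one. The dashed curve marks profit $1/4$.}
\label{fig:example}
\end{figure}

How general is this? Consider single-product firms and an arbitrary joint
distribution of valuations. Call the market \emph{thick} if almost every
consumer's valuations are densely spaced between zero and her second-highest
valuation. Her favorite may stand far above the rest, so firms can have
substantial market power. Under a \emph{radius matching}, a consumer whose
favorite is $i$ sees that product and every product worth at least $t_i$ less.

Theorem~\ref{thm:radius} shows that an explicit radius matching is nearly
consumer-optimal in a thick market, provided consumers can afford their favorites
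at prices equal to the radii. In every equilibrium, nearly everyone buys her
favorite. Consumer surplus approaches an upper bound that would hold even if the
platform could also design firms' information and let them personalize prices.
The conclusion covers mixed and coarse correlated equilibria. Unlike the example,
it does not assume that any firm prices at cost.

Going beyond symmetric pure-strategy equilibria matters for this result. In one
symmetric market, a symmetric radius matching yields consumer surplus close to
$1.25$ in every equilibrium. No matching yields as much as $1.15$ in an
equilibrium where all firms charge the same price.

Variety can also come from a few firms with long product lines. Suppose that,
given a consumer's type, her valuations for a firm's products are independent
draws between zero and her ideal value for that firm. Ideal values may have any
joint distribution, and the market need not be covered.
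Theorem~\ref{thm:set} characterizes all vectors of consumer surplus and
firm-by-firm profits that are attainable as the lines grow. There is one
incentive constraint per firm. Each attainable vector can be approximated in
every Nash equilibrium by showing each consumer at most two products.

Here it again pays to withhold favorites, though the consumer can stay with her
best firm. Theorem~\ref{thm:optimum} gives the maximum consumer surplus
explicitly. When each firm's revenue against rivals pricing at cost is continuous
and single-peaked, the mismatched consumers are those whose preference for their
best firm lies in an interval with endpoints in the ratio $e$. For every
distribution of ideal values, consumers obtain on average at least their
second-best ideal value plus a share $1/e$ of the difference between the best two.

\paragraph{Related literature.}
The model and the question are those of \citet{li}. His treatment of a
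competitive fringe keeps it available to all consumers, whereas the first result
here turns on controlling access to such products. \citet{leeli} let the platform
choose search orders and search costs. They solve that problem for any number of
firms, with i.i.d.\ log-concave valuations and symmetric pure-strategy
equilibria. As in \citet{az}, some consumers buy their second choice at the
optimum. Theorem~\ref{thm:radius} identifies markets in which this distortion is
unnecessary.

The upper bound in Proposition~\ref{prop:bound} is due to \citet{egkl22,egkl23},
who attain it by giving firms information about consumers; see also
\citet{bbm25}. It extends the monopoly bound of \citet{bbm15}, whose
decomposition into equal-revenue segments I use in Lemma~\ref{lem:plan}. The new
point in Theorem~\ref{thm:radius} is that the bound can be approached with one
price per firm and no disclosure. That a substitute can raise a price by drawing
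away price-sensitive buyers is known from \citet{fs} and \citet{cr}. My proof
adds up simple deviations across firms, in the manner of \citet{roughgarden}.

\citet{ichihashi}, \citet{hv}, and \citet{cs22} show that the assignment of
consumers to products interacts with price discrimination, and that buyers can
gain from imperfect matches. The share $1/e$ comes from the hold-up problem of
\citet{cs20}, which Theorem~\ref{thm:optimum} reproduces for a monopolist with
identical ideal values. The multiproduct results combine these ideas to obtain
the whole payoff set in oligopoly, without relying on equilibrium selection.

\section{Single-Product Firms}\label{sec:single}

\subsection{Environment}\label{sec:env}

There are $n\ge2$ firms, each selling one product at zero cost, and a unit mass
of unit-demand consumers. Valuations $v=(v_1,\dots,v_n)$ have an arbitrary
distribution $\mu$ on $[0,1]^n$. The upper limit of one is a normalization.

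The platform publicly commits to a measurable matching $\phi$, which shows the
set $S$ to type $v$ with probability $\phi(S\mid v)$. The matching cannot depend
on prices. Firms then simultaneously choose prices in $[0,1]$. A consumer buys a
displayed product that maximizes value minus price, or buys nothing and obtains
zero. Ties are resolved by any fixed measurable rule.

An \emph{equilibrium} is a coarse correlated equilibrium of the pricing game: a
distribution over price vectors such that no firm gains by switching to a fixed
price. This includes all pure and mixed Nash equilibria. If $\mu$ has a density,
profits are continuous in prices, and a Nash equilibrium exists under every
matching \citep{glicksberg}. Probabilities below refer to a randomly drawn
consumer and an independently drawn equilibrium price vector. Write $CS$ for
expected consumer surplus and $\Pi$ for expected industry profit.

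Let $v_{(1)}\ge v_{(2)}$ be a consumer's two highest valuations. Let $i(v)$ be her
favorite product, with ties broken by a fixed rule, and call her a \emph{fan} of
firm $i(v)$. Her favorite's \emph{advantage} is $d=v_{(1)}-v_{(2)}$. Define
\begin{gather*}
M_i=\Pr(i(v)=i),\qquad D_i(q)=\Pr(i(v)=i,\ d>q),\\
\pi_i^0=\sup_{q\ge0}qD_i(q),\qquad p_i^0=\pi_i^0/M_i,
\end{gather*}
with $p_i^0=0$ if $M_i=0$. Thus $\pi_i^0$ is what firm $i$ can earn under full
matching against rivals that price at cost. At the price $p_i^0\le 1$, selling to
all its fans yields the same amount.

\subsection{An Upper Bound on Consumer Surplus}

\begin{proposition}[Elliott, Galeotti, Koh, and Li]\label{prop:bound}
Under every matching and in every equilibrium,
\[
CS\le\CSbar:=\E[v_{(1)}]-\sum_i\pi_i^0 .
\]
\end{proposition}

\begin{proof}
Fix $q_i\in[0,1]$ and consider the fans of firm $i$ with $d>q_i$. Each one who is
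shown product $i$ would buy it at price $q_i$, whatever the rivals charge. So
firm $i$'s profit is at least $q_i$ times their mass. Each one who is not shown
product $i$ generates social surplus of at most $v_{(1)}-q_i$. Hence
$CS\le\E[v_{(1)}]-\sum_iq_iD_i(q_i)$. Now optimize over each $q_i$.
\end{proof}

The argument also applies when firms receive information about consumers and can
personalize prices, since a uniform price remains a possible deviation.

\subsection{Hiding Close Substitutes Approaches the Bound}

Given radii $t=(t_1,\dots,t_n)$, the \textbf{radius matching} $\phi^t$ shows a fan
of firm $i$ the set
\[
\{i\}\cup\{j\ne i: v_j\le v_i-t_i\}.
\]
It is deterministic, excludes no consumer, and always displays the favorite.

\begin{theorem}[Hiding Close Substitutes]\label{thm:radius}
Let $0<\eta\le1$, $\eps=\eta^6$, and $t_i=p_i^0+\eta$. Suppose that every consumer
outside a set of mass at most $\eps$ satisfies two conditions.
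\begin{enumerate}[label=(\roman*)]
\item \textbf{Coverage.} $v_{(1)}\ge t_{i(v)}$.
\item \textbf{Thickness.} Every interval $(y,y+\eps]\subseteq[0,v_{(2)}]$ contains
$v_j$ for some $j\ne i(v)$.
\end{enumerate}
Then, in every equilibrium under $\phi^t$, a consumer buys her favorite at a price
of at most $t_{i(v)}+3\eta^2$ with probability at least $1-7\eta$, and
\[
CS\ge\CSbar-11\eta .
\]
\end{theorem}

By Proposition~\ref{prop:bound}, the worst equilibrium under $\phi^t$ is within
$11\eta$ of the best equilibrium under any matching. Social surplus and trade
quantity are within $7\eta$ of their first-best levels, so one policy serves all
three objectives. I have not optimized the error terms. In the introductory
example, three generics suffice to attain $\CSbar$ exactly in one equilibrium.

The difficulty is that the inferior products are sold by strategic firms. They
may have fans of their own, and so have no evident reason to price low. The proof
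first shows that low offers must nevertheless be available to almost everyone.
Otherwise, many firms could each take the same consumer by discounting, and their
combined deviation profits would exceed all the surplus in the market. Once such
offers are present, a firm that prices well above its radius earns at most about
$p_i^0$ per fan. Pricing at the radius guarantees it $p_i^0+\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Fix an equilibrium and let $\delta=\eta^2$, so that $\eps=\delta^3$. Call a
consumer \emph{regular} if she satisfies (i) and (ii). For the randomly drawn
consumer, let $U\ge0$ be her utility, $X\le1$ her payment, and $P$ the price of
her favorite. Abbreviate $t=t_{i(v)}$, and set
\[
b=\min\{v_{(2)},\,v_{(1)}-t\}.
\]
A product other than her favorite is displayed exactly when its value is at most
$b$.

\emph{Step 1: Utility is rarely much below $b$.} Suppose firm $j$ deviates to the
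price $\delta$. It sells to the consumer whenever it is displayed and
$v_j-\delta>U$, because no other option gives her more than $U$. Summing the
equilibrium conditions over firms gives
\begin{equation}\label{eq:count}
1\ge\Pi\ge\delta\,\E\bigl[\#\{j\text{ displayed}: v_j>U+\delta\}\bigr].
\end{equation}
Let $Z$ be the event $U<b-3\delta$. On $Z$, the interval $(U+\delta,b]$ lies in
$[0,v_{(2)}]$ and is longer than $2\delta$. For a regular consumer it therefore
contains the values of at least $\lfloor2\delta/\eps\rfloor\ge\delta/\eps$
displayed products. By \eqref{eq:count},
\begin{equation}\label{eq:Z}
\Pr(Z)\le\eps/\delta^2+\eps\le2\delta .
\end{equation}

\emph{Step 2: An upper bound on profit.} Outside $Z$, a consumer who buys a
product other than her favorite pays at most $b-U\le3\delta$. A consumer who buys
her favorite pays
\begin{equation}\label{eq:pay}
P=v_{(1)}-U\le\max\{d,t\}+3\delta .
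\end{equation}
Let $H$ be the event $P>t+3\delta$. Let $B$ be the event that $H$ fails and she
buys her favorite. On $H\setminus Z$, \eqref{eq:pay} shows that she buys her
favorite only if $d\ge P-3\delta$. Thus, in all cases,
\[
X\le\ind_Z+3\delta+t\,\ind_B+(P-3\delta)\,\ind\{d\ge P-3\delta\}\,\ind_H .
\]
Condition on the price vector and on $i(v)=i$. These determine $P$ and $H$, and
$d$ retains its distribution among the fans of firm $i$. The supremum defining
$\pi_i^0$ is unchanged if $d>q$ is replaced by $d\ge q$. So the last term has
conditional expectation at most $p_i^0\ind_H=(t-\eta)\ind_H$. Since $H$ and $B$
are disjoint and $t\ge\eta$, \eqref{eq:Z} yields
\begin{equation}\label{eq:upper}
\Pi=\E[X]\le5\delta+\E[t]-\eta\,[1-\Pr(B)].
\end{equation}

\emph{Step 3: A lower bound on profit.} At any price below $t_i$, firm $i$ sells
to all its regular fans, whatever the rivals charge. Since $t\le2$,
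\[
\Pi\ge\E[t]-2\eps\ge\E[t]-2\delta .
\]
Together with \eqref{eq:upper}, this gives $1-\Pr(B)\le7\delta/\eta=7\eta$, which
is the first claim.

Finally, $U\ge v_{(1)}-t-3\delta$ on $B$, and $U\ge0$ always. Because
$\E[t]=\sum_i\pi_i^0+\eta$,
\[
CS\ge\E[v_{(1)}]-\E[t]-3\delta-7\eta\ge\CSbar-11\eta .\qedhere
\]
\end{proof}

Thickness alone does not produce this outcome. Under full matching, Step~1
applies with $t=0$, and the payment bounds of Step~2 give
\[
\sum_i\pi_i^0\le\Pi\le5\delta+\E\bigl[(P-3\delta)_+\ind\{d\ge P-3\delta\}\bigr].
\]
In this sense firms price approximately as monopolists facing the demands $D_i$.
The radius matching removes the resulting deadweight loss and leaves industry
profit almost unchanged.

Condition (ii) lets only the favorite stand out. The efficiency conclusion
survives when several products do, as in an oligopoly with a varied fringe,
because the platform can hide the others.

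\begin{corollary}\label{cor:eff}
Let $o(v)\in[0,v_{(2)}]$ be measurable. Replace $v_{(2)}$ by $o(v)$ in the
definitions of $d$, $p_i^0$, and $t_i$ and in condition (ii), and suppose the
hypotheses of Theorem~\ref{thm:radius} then hold. Show each consumer her favorite
and all products worth at most $\min\{o(v),v_{(1)}-t_{i(v)}\}$. In every
equilibrium, she buys her favorite with probability at least $1-7\eta$.
\end{corollary}

\begin{proof}
Steps 1--3 apply word for word with $o(v)$ in place of $v_{(2)}$.
\end{proof}

\subsection{Requiring a Common Price Is Costly}

In a symmetric market it is customary to study equilibria in which all firms
charge one price. The next result shows that doing so can miss the optimum.

\begin{proposition}\label{prop:common}
Suppose each consumer has a uniformly drawn favorite worth $1+x$, where $x$ and
her other $n-1$ valuations are independent and uniform on $[0,1]$. Prices lie in
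$[0,2]$.
\begin{enumerate}[label=(\alph*)]
\item For every $\kappa>0$ and all large $n$, there is a symmetric radius matching
under which equilibria exist and all of them yield $CS>1.25-\kappa$.
\item For every $n\ge2$ and every matching, a pure-strategy equilibrium with a
common price yields $CS<1.15$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:single}. At a common price $p\le1$, a consumer's
alternatives also cost $p$, so her favorite can charge up to $p+x$ and keep her.
Under the radius matching, she almost always sees a good alternative at a price
near zero whenever her favorite is too expensive. That price dispersion supplies
the additional discipline.

\section{Multiproduct Firms}\label{sec:multi}

\subsection{Environment}

Now fix $n\ge1$ firms, each selling $m$ products at zero cost. A consumer's type
is a vector of \emph{ideal values} $v=(v_1,\dots,v_n)$, with an arbitrary
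distribution $\mu$ on $(0,1]^n$. She values product $j$ of firm $i$ at $x_{ij}$
and still buys at most one product.

\begin{assumption}[Rich Product Lines]\label{ass:rich}
Conditional on $v$, the valuations $x_{ij}$ are independent. Each $x_{ij}$ has an
atomless distribution $F_i(\cdot\mid v)$ with support $[0,v_i]$, which depends on
neither $j$ nor $m$.
\end{assumption}

A matching assigns a random set of products to each $(v,x)$.\footnote{It is
enough for the platform to observe $x$. It can draw a type from the conditional
distribution of $v$ given $x$, which leaves the joint distribution unchanged.}
Each firm then posts one price in $[0,1]$ for each of its products. Equilibrium is
defined as before, with deviations to any fixed vector of prices. Ties have
probability zero at every price vector, so a Nash equilibrium exists under every
matching.

As $m$ grows, a consumer's best product from firm $i$ is worth nearly $v_i$. I
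apply the notation of Section~\ref{sec:single} to the ideal values, with
$v_{(2)}=0$ if $n=1$. Let $o_i=\max_{k\ne i}v_k$ denote the best rival ideal value,
which is zero if $n=1$.

\subsection{Attainable Outcomes}

An \emph{allocation} is a pair of random variables $(I,W)$, jointly distributed
with $v$. Here $I\in\{0,1,\dots,n\}$ is the seller and $W\in[0,v_I]$ is the value
of the product bought, with $I=0$ and $v_0=0$ standing for no purchase. Define
\[
R_i=\sup_{q\ge0}\,q\Pr(I=i,\ W-o_i>q).
\]
Let $\mathcal U$ be the set of vectors $(u,\pi_1,\dots,\pi_n)$ of consumer surplus
and profits for which some allocation satisfies
\begin{equation}\label{eq:set}
u+\sum_i\pi_i=\E[W],\qquad R_i\le\pi_i\le\E[W\ind\{I=i\}]\quad\text{for all }i.
\end{equation}

\begin{theorem}[Attainable Outcomes]\label{thm:set}
Suppose Assumption~\ref{ass:rich} holds.
\begin{enumerate}[label=(\alph*)]
\item For every $m$, every matching, and every equilibrium, the payoff vector
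belongs to $\mathcal U$.
\item Fix a vector in $\mathcal U$ and $\kappa>0$. For all large $m$, there is a
matching that shows each consumer at most two products and under which the payoffs
of every Nash equilibrium, pure or mixed, are within $\kappa$ of that vector in
each coordinate.
\end{enumerate}
\end{theorem}

A firm controls $m$ prices, yet in the limit only one kind of deviation restricts
the platform: charging a single price for the whole line. Moreover, this
deviation can be evaluated as though every rival offered its ideal product at
cost.

To prove part (b), I first describe what the platform would do if products of
exactly the desired values were available. A \emph{plan} has finitely many
segments $s$ of positive mass, each with a firm $i_s$ and a price $p_s>0$. It
assigns each type $v$, possibly at random, to at most one segment. An assigned
consumer receives a target value $W$ and a \emph{gap} $G$, where $G$ takes finitely
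many values. She is meant to buy a product of firm $i_s$ worth $W$, and to see
beside it a rival's \emph{decoy} worth $W-G$. In each segment, a plan must satisfy
\begin{gather}
p_s\le G\le W\le v_{i_s},\qquad W-G\le o_{i_s},\label{eq:feas}\\
g\Pr(G\ge g\mid s)<p_s\quad\text{for every gap }g>p_s.\label{eq:strict}
\end{gather}
The plan's payoffs are those that arise when each assigned consumer obtains $W$
and pays $p_s$ to firm $i_s$, and nobody else trades.

\begin{lemma}\label{lem:plan}
Every vector in $\mathcal U$ is a limit of payoff vectors of plans.
\end{lemma}

\begin{lemma}\label{lem:implement}
Fix a plan and $\kappa>0$. Under Assumption~\ref{ass:rich}, for all large $m$ there
is a matching that shows at most two products and under which every Nash
equilibrium has payoffs within $\kappa$ of the plan's.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:multi}. The second has two
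ingredients. A segment is spread symmetrically over a block of products, so that
the product used tells the firm nothing further about the gap. Decoys, by
contrast, are reserved for a single gap, so their sellers know how far to
undercut. This undercutting eliminates equilibria with high prices.

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Part (b) follows from the two lemmas. For part (a), let $(I,W)$ describe the
equilibrium purchase. The equality in \eqref{eq:set} is an accounting identity,
and the upper bound on $\pi_i$ holds because no consumer pays more than her value.
Suppose firm $i$ deviates to the price $q$ on all its products. If $I=i$ and
$W-o_i>q$, the product that the consumer would have bought is displayed, and it now
gives her more than any rival product or no purchase. She therefore buys some
product of firm $i$ and pays $q$. Hence $\pi_i\ge R_i$.
\end{proof}

\subsection{Consumer-Optimal Matching}

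Let $CS^*$ be the supremum of $u$ over $\mathcal U$. By Theorem~\ref{thm:set}, it
bounds consumer surplus for every $m$, and the platform can guarantee nearly
$CS^*$ across Nash equilibria when $m$ is large. Say that firm $i$ has
\emph{single-peaked revenue} if $\pi_i^0>0$ and $qD_i(q)$ is continuous, and is
first strictly increasing and then strictly decreasing where it is positive.

\begin{theorem}[Consumer Optimum]\label{thm:optimum}
The supremum $CS^*$ is attained in $\mathcal U$ by an allocation in which every
consumer buys from her best firm, and
\[
CS^*=\E[v_{(1)}]-\sum_iL_i,\qquad
L_i=\min_{\pi\ge0}\left\{\pi+\int_0^1\Bigl[D_i(q)-\frac\pi q\Bigr]_+dq\right\}.
\]
\begin{enumerate}[label=(\alph*)]
\item $CS^*\ge\E[v_{(2)}]+\E[d]/e$, with equality when $v$ is deterministic.
\item $CS^*\ge\CSbar$, strictly if some firm has single-peaked revenue.
\item If firm $i$ has single-peaked revenue, there is a unique $\ell_i>0$ with
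$D_i(\ell_i)=eD_i(e\ell_i)>0$, and
\[
L_i=\int_{\ell_i}^{e\ell_i}D_i(q)\,dq .
\]
In the allocation above, almost every fan of firm $i$ receives less than her ideal
value if and only if $\ell_i<d<e\ell_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f_i(\pi)$ be the expression in braces. It is convex and continuous, and it
equals $\pi$ for $\pi\ge\pi_i^0$, so it has a minimizer $\hat\pi_i$.

Take any allocation and payoffs satisfying \eqref{eq:set}. If $I=i$ and $W>o_i$,
the consumer is a fan of firm $i$, $o_i=v_{(2)}$, and $W-o_i\le d$. Consequently
\[
\Pr(I=i,\ W-o_i>q)\le\min\{D_i(q),\pi_i/q\}.
\]
Also $W\le v_{(2)}+\sum_i(W-o_i)_+\ind\{I=i\}$. Taking expectations and using
$\sum_i\int_0^1D_i=\E[d]$, we obtain
\[
u\le\E[v_{(2)}]+\sum_i\left[\int_0^1\min\Bigl\{D_i(q),\frac{\pi_i}q\Bigr\}dq-\pi_i\right]
=\E[v_{(1)}]-\sum_if_i(\pi_i).
\]

To attain the bound, rank the fans of firm $i$ in decreasing order of $d$, breaking
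ties at random. The rank $T$ is uniform on $[0,M_i]$, and $d>q$ is equivalent to
$T<D_i(q)$ up to a null set. Set
\begin{equation}\label{eq:opt}
I=i(v),\qquad W=v_{(2)}+\min\{d,\hat\pi_I/T\}.
\end{equation}
Then $\Pr(I=i,\ W-o_i>q)=\min\{D_i(q),\hat\pi_i/q\}$, so $R_i\le\hat\pi_i$. The
profits $\pi_i=R_i$ satisfy \eqref{eq:set} by Markov's inequality, and they leave
consumers at least $\E[v_{(1)}]-\sum_iL_i$. This proves the formula.

For (a), let $Y\in[1/e,1]$ be independent of $v$, with $\Pr(Y>y)=1/(ey)$ on
$[1/e,1)$. Take $I=i(v)$ and $W=v_{(2)}+dY$. We have $\E[Y]=2/e$ and
$q\Pr(dY>q\mid v)\le d/e$, so $\sum_iR_i\le\E[d]/e$. Choosing $\pi_i=R_i$ gives the
inequality. If $v$ is deterministic and $d>0$, the best firm has
$f_i(\pi)=d-\pi\log(d/\pi)$ for $\pi\le d$, whose minimum is $d-d/e$. The case
$d=0$ is immediate.

For (b) and (c), note first that $L_i\le f_i(\pi_i^0)=\pi_i^0$. Under single-peaked
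revenue and for $0<\pi<\pi_i^0$, the set $\{q:qD_i(q)>\pi\}$ is an interval
$(q_-,q_+)$, and
\[
f_i'(\pi)=1-\log(q_+/q_-).
\]
As $\pi$ rises, $q_+/q_-$ falls continuously and strictly from infinity to one. So
the minimizer is unique, lies below $\pi_i^0$, and has $q_+=eq_-$. Put
$\ell_i=q_-$. Since $\int_{\ell_i}^{e\ell_i}dq/q=1$, the two terms involving
$\hat\pi_i$ in $f_i$ cancel, which gives the expression for $L_i$. Finally,
$T=D_i(d)$ almost surely among fans with $d>0$. Hence \eqref{eq:opt} gives
$W<v_{(1)}$ exactly when $dD_i(d)>\hat\pi_i$.
\end{proof}

Why can the platform now exceed $\CSbar$? Consider a fan whose advantage is just
above $q$. With a single product, the only way to stop her from buying at price $q$
is to hide the firm, and that destroys at least as much surplus as it removes in
deviation profit. With a product line, it is enough to show her a slightly worse
product of the same firm. The platform lowers profit in this way until a further
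unit of profit reduction costs a full unit of match value. That happens when the
range of affected advantages has logarithmic length one.

For example, let two firms have independent ideal values, uniform on $[0,1]$. Then
$D_i(q)=(1-q)^2/2$ and $\ell_i=1/(1+\sqrt e+e)$. Consumers with advantages between
about $0.186$ and $0.506$ are mismatched, and $CS^*\approx0.527$. With one product
per firm and these valuations, full matching gives $0.276$, the symmetric optimum
of \citet{li} gives about $0.39$, and $\CSbar=14/27\approx0.519$. The gain over
$\CSbar$ is small here. It matters more when advantages are concentrated: for
deterministic $v$, the bound $\CSbar$ leaves consumers none of the advantage, while
$CS^*$ leaves them the share $1/e$.

\section{Discussion and Conclusion}

\paragraph{Scope.}
The general attainment results require many products. They do not determine the
best asymmetric or mixed outcome in a single-product duopoly. A large number of
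firms does not by itself make a market thick: with logit tastes, for instance, the
gap between a consumer's second and third choices does not vanish. In
Section~\ref{sec:multi}, the symmetry of products within a line is used to conceal
gaps from the seller, so the proof does not cover lines that all consumers rank in
the same order. The welfare comparisons also concern aggregates. In the
introductory example, consumers with $d<1/4$ are worse off than under full
matching.

\paragraph{Conclusion.}
A platform affects prices through the products that consumers buy and through the
products that they see and reject. In thick, covered markets with single-product
firms, the second instrument is nearly sufficient. Hiding close substitutes makes
it worthwhile for each firm to serve all its fans, and the inferior products that
remain keep it from charging more. Almost the entire deadweight loss goes to
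consumers. When firms have rich product lines, small mismatches within a line
become possible, and they can give consumers more than any policy could with one
product per firm.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Single-Product Firms}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
(a) As $n\to\infty$, $v_{(2)}\to1$ in probability, so the distribution function of
$d$ converges uniformly to that of $x$. By symmetry, $p_i^0=\sum_k\pi_k^0$ for
every $i$, and this number converges to $1/4$. Hence $\CSbar\to3/2-1/4$. Halve all
valuations and prices, and fix $\eta<1/4$. For large $n$, coverage holds for every
consumer, and thickness fails with probability less than $\eta^6$. In the original
units, Theorem~\ref{thm:radius} gives $CS\ge\CSbar-22\eta$ in every equilibrium.
Choose $\eta<\kappa/22$. The radii are equal, and equilibria exist because
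valuations have a density.

(b) Let $p$ be the common price. If $p>1$, then $CS\le\E[x]=1/2$. Suppose $p\le1$.
For $y\in(0,1)$, let $\nu(y)\le1-y$ be the mass of consumers who buy their favorite
and have $x>y$. Each of them stays if her seller raises its price to $p+y$, since
she then obtains more than $1-p$. Summing these deviations over firms gives
$(p+y)\nu(y)\le p$. Therefore
\[
CS\le1-p+\int_0^1\min\Bigl\{1-y,\frac p{p+y}\Bigr\}dy
=1-p-p\log p+\frac{p^2}2=:h(p),
\]
where $h(0)=1$. The function $h$ is concave on $[0,1]$. Its derivative
$p-2-\log p$ is positive near zero and negative at $0.16$. Its maximizer thus
satisfies $\hat p<0.16$ and $\log\hat p=\hat p-2$, so
$h(\hat p)=1+\hat p-\hat p^2/2<1.15$.
\end{proof}

\section{Multiproduct Firms}\label{app:multi}

\subsection{Constructing a Plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
We first recall the decomposition of \citet{bbm15}. For a finite measure $\nu$ on
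finitely many positive numbers, let $\mathrm{Rev}(\nu)=\max_qq\,\nu([q,\infty))$.
Let $\sigma$ be the measure with the same support such that
$g\,\sigma([g,\infty))=1$ at each support point $g$. Subtract the largest multiple
$c\sigma\le\nu$. Revenue falls by $c$ at every point of the old support, and an
optimal price for the remainder can be found among those points. So
$\mathrm{Rev}(\nu-c\sigma)=\mathrm{Rev}(\nu)-c$, and the support shrinks.
Repeating this splits $\nu$ into finitely many pieces. Within a piece all support
points yield the same revenue, and these revenues sum to $\mathrm{Rev}(\nu)$.

Now take an allocation and payoffs satisfying \eqref{eq:set}, and fix
$\eta\in(0,1)$. For each firm $i$, choose $\lambda_i\in[0,1]$ with
\[
\pi_i=\lambda_iR_i+(1-\lambda_i)\E[W\ind\{I=i\}].
\]
Mark each consumer with $I=i$ independently with probability $\lambda_i$, and form
segments for firm $i$ from three groups.
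\begin{enumerate}
\item For an unmarked consumer, round $W$ down to a multiple of $\eta$. Leave her
unassigned if the result is zero. Otherwise set $G=W$ and place her in a segment
with price $W$.
\item For a marked consumer with $W-o_i<\eta$, leave her unassigned if $W<\eta$.
Otherwise set $G=\eta$ and place her in a segment with price $\eta$.
\item For a marked consumer with $W-o_i\ge\eta$, let $G$ be $W-o_i$ rounded down to
a multiple of $\eta$, and replace $W$ by $o_i+G$. Decompose the resulting measure
$\nu_i$ of gaps as above. Make each piece a segment, with $p_s$ equal to its lowest
gap. Then, independently with probability $\eta$, replace $(W,G)$ by
$(o_i+p_s,p_s)$.
\end{enumerate}
Condition \eqref{eq:feas} holds in every group. In the first two, $G=p_s$ for all
consumers. In the third, each gap $g>p_s$ has
$g\Pr(G\ge g\mid s)\le(1-\eta)p_s$. So \eqref{eq:strict} holds as well.

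Rounding, nonassignment, and the final replacement reduce social surplus by at
most $2\eta$ in total. The first group pays firm $i$ within $\eta$ of
$(1-\lambda_i)\E[W\ind\{I=i\}]$, and the second pays at most $\eta$. The third pays
$\mathrm{Rev}(\nu_i)$. This is the maximum of $\lambda_iq\Pr(I=i,\ W-o_i\ge q)$ over
multiples $q$ of $\eta$, which is within $\eta$ of $\lambda_iR_i$. Each profit is
therefore within $3\eta$ of its target. Letting $\eta\to0$ proves the lemma.
\end{proof}

\subsection{Implementation in Every Nash Equilibrium}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Fix a small $\eps>0$ and let $\delta=\sqrt\eps+6\eps$.

\emph{Step 1: The matching.} For an integer $K$, reserve the following disjoint
blocks of $K$ products, which is possible for all large $m$. Each segment $s$ has
a block $A_s$ of products of firm $i_s$. For each $a\in A_s$, each gap $g$, and each
firm $k\ne i_s$, there is a decoy block $C(a,g,k)$ of products of firm $k$.

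Draw $(s,W,G)$ according to the plan, independently of $x$ given $v$. Select the
product $a\in A_s$ whose value $w$ is closest to $W$. If $W>G$, let $k$ be a rival
with $v_k=o_{i_s}$, and select the product in $C(a,G,k)$ whose value $b$ is closest
to $W-G$. If $W=G$, select no decoy and set $b=0$. Display the selected products if
$|w-W|\le\eps$ and $|b-(W-G)|\le\eps$. Otherwise, and for unassigned consumers,
display nothing.

By \eqref{eq:feas}, each target lies in the support of the relevant distribution.
Dominated convergence therefore lets us choose $K$ so that products are displayed
with probability at least $1-\eps$ in each segment. Whenever they are displayed,
\begin{equation}\label{eq:gap}
|w-b-G|\le2\eps .
\end{equation}
Call the consumers who see a product its \emph{audience}. By
Assumption~\ref{ass:rich}, conditional on $(v,s,W,G)$, the selected product $a$ is
uniform on $A_s$ and independent of whether anything is displayed. So the share of
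$a$'s audience with $G\ge g$ is at most
\begin{equation}\label{eq:aud}
\Pr(G\ge g\mid s)/(1-\eps).
\end{equation}

Fix a Nash equilibrium. No consumer sees two products of one firm, so a firm's
expected profit is a sum of continuous functions of its individual prices. Hence
every price in the support of a product's marginal price distribution maximizes
the expected profit from that product.

Fix $a\in A_s$. Let $P$ be its random price, $z$ the top of the support of $P$, and
$\pi_a$ its expected profit per member of its audience. By \eqref{eq:gap}, any price
below $p_s-2\eps$ sells to the whole audience. Thus
\begin{equation}\label{eq:guarantee}
\pi_a\ge p_s-2\eps .
\end{equation}

\emph{Step 2: Decoys undercut the highest price.} Take a gap $g\le z-\delta$, a
decoy in some block $C(a,g,k)$ whose audience has positive mass, and a price $r$ in
the support of that decoy's price. Let $N$ be the part of its audience that buys $a$
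at the prices $(z,r)$. Up to a null set, $N$ is defined by
\[
w-z>\max\{0,b-r\}.
\]
We claim that the share $\alpha$ of $N$ in the decoy's audience is at most
$8\sqrt\eps$.

Suppose $\alpha>0$. Then \eqref{eq:gap} gives $r>z-g-2\eps$. Let
$\tau=\Pr(P>z-4\eps)$, which is positive. At price $r$, the decoy sells to a
consumer only if
\begin{equation}\label{eq:sale}
P\ge w-b+r\ge g-2\eps+r>z-4\eps .
\end{equation}
Its expected sales per member of its audience are therefore at most $\tau$. It never
sells to a member of $N$, because $P\le z$.

Consider instead the price $r'=z-g-6\eps$, which satisfies $\sqrt\eps\le r'<r$. For a
member of $N$, \eqref{eq:gap} gives $b-r'\ge w-z+4\eps>0$. She then buys the decoy
whenever $P>z-4\eps$. So $r'$ earns a positive profit, and the optimal price $r$ must
do so too. By \eqref{eq:sale}, this requires $r\le z-g+2\eps$, and hence
$r-r'\le8\eps$. Cutting the price from $r$ to $r'$ keeps all existing sales, loses at
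most $8\eps\tau$ on them, and gains at least $r'\alpha\tau$ from $N$. Optimality of
$r$ implies $\alpha\le8\eps/r'\le8\sqrt\eps$, as claimed.

A consumer with $G=g\le z-\delta$ and no decoy has $w\le g+\eps<z$, and does not buy
at price $z$. Averaging over gaps, decoys, and decoy prices, the consumers with
$G\le z-\delta$ contribute at most $8\sqrt\eps$ to the sales of $a$ at price $z$, per
member of its audience.

\emph{Step 3: Prices are close to the plan.} Let $\rho_s$ be the largest value of
$g\Pr(G\ge g\mid s)$ over gaps $g>p_s$, or zero if there is no such gap. By
\eqref{eq:strict} and $p_s>0$, we have $\rho_s<p_s$.

Suppose $z>p_s+\delta$. If some gap exceeds $z-\delta$, the smallest such gap $g^*$
satisfies $g^*>p_s$ and $z<g^*+\delta$. By \eqref{eq:aud}, the consumers with
$G\ge g^*$ contribute at most $\rho_s/(1-\eps)+\delta$ to the profit at price $z$.
Since $z$ is optimal, Step~2 gives, whether or not such a gap exists,
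\[
\pi_a\le\frac{\rho_s}{1-\eps}+\delta+8\sqrt\eps .
\]
This contradicts \eqref{eq:guarantee} once $\eps$ is below a threshold that depends
only on the plan. Hence $z\le p_s+\delta$.

It follows that $p_s-2\eps\le\pi_a\le p_s+\delta$, and that $a$ sells to a share of at
least $(p_s-2\eps)/(p_s+\delta)$ of its audience. As $\eps\to0$, almost all consumers
in segment $s$ therefore buy a product in $A_s$, obtain a value within $\eps$ of $W$,
and pay an average price that tends to $p_s$. The remaining consumers in the segment
have vanishing mass, and their values and payments are bounded by one. These bounds
hold uniformly over Nash equilibria, so a small enough $\eps$ proves the lemma.
\end{proof}

\end{document}
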